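# The Long-Run Error of Noisy SGD at Singular Minima: An Exact Law for DNN-based PDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-run error of a neural PDE solver trained by noisy stochastic gradient descent (SGD) has been estimated by replacing the algorithm with a diffusion and applying the Laplace method at nondegenerate minima. The minima of overparameterized networks, however, form singular sets, and near such sets the diffusion can equilibrate very slowly. We determine the long-run behavior of the discrete mini-batch algorithm for every analytic residual, with no nondegeneracy assumption. At temperature $T$, its occupation law in a well matches the Gibbs measure, with small relative error, after polynomially many steps. The time-averaged excess loss of a single run is $(\lambda+o(1))T$, where $\lambda$ is the real log canonical threshold of the well. For wells of exact solutions, this holds with batch size one and a learning rate that is only polylogarithmically small in $T$, which is optimal up to the logarithms. For linear problems in dimension $d$ whose solution is a tanh network of width $m_0$, fitted with width $m>m_0$, we show that $\lambda$ does not depend on the differential operator and has order $m_0+m^{d/(d+1)}$.

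## 1 Introduction

Physics-informed neural networks (PINNs) solve a partial differential equation by minimizing its squared residual at sampled points (Raissi et al., 2019). With a constant learning rate and persistent noise, the loss eventually fluctuates around a plateau. The height of this plateau is the error that the solver delivers.

Anonymous (n.d.), henceforth the source paper, proposes to compute this height from an invariant measure. It approximates noisy regularized SGD by a stochastic differential equation (SDE), expands the stationary density by a formal WKB argument, and applies the Laplace method. Two gaps remain. First, the approximation is proved on fixed time intervals, under an assumed moment bound, so it does not connect the long-run laws of the two processes. Second, the Laplace formula needs finitely many nondegenerate modes. In the source paper's main experiment, the exact solutions form a singular set of positive dimension, and the $30\times30$ Hessian has rank three at both minimizers examined.

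In this paper we close both gaps within any given well of the loss. For the algorithm itself, we prove

$$\frac1K\sum_{k<K}L_\delta(\theta_k)=L_*+(\lambda+o(1))\,T\qquad\text{in probability}.$$

Here $L_\delta$ is the regularized loss, $L_*$ is its minimum in the well, and $T$ is the temperature of the injected noise. The constant $\lambda$ is the real log canonical threshold (RLCT) of singular learning theory.

### 1.1 Related Works

**Continuous-time models and long-run laws of SGD.** Stochastic modified equations approximate SGD on bounded time intervals (Li et al., 2019). Li et al. (2022) and Shalova et al. (2024) describe the slow motion along a smooth manifold of minimizers. Azizian et al. (2024) identify the invariant law at the large-deviation scale, which compares wells but does not resolve the law on a connected set of minimizers. Zhang et al. (2026) obtain scaling limits of the invariant law at flat minima. Our algorithm is also known as stochastic gradient Langevin dynamics (Welling & Teh, 2011). Standard accuracy bounds for Langevin algorithms require a step size that is small in terms of a spectral gap or log-Sobolev constant (Raginsky et al., 2017; Vempala & Wibisono, 2019). Fisher information bounds avoid this requirement, but do not determine the weights of regions separated by bottlenecks (Balasubramanian et al., 2022).

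**Singular minima.** The RLCT governs Bayesian inference in singular models (Watanabe, 2009). Lau et al. (2025) estimate it numerically by running noisy SGD. Larsson (2026) studies Langevin dynamics along analytic zero sets and notes that those methods do not immediately extend to non-symmetric diffusions. Wang & Zhu (2026) prove an Eyring–Kramers formula for singular wells, also for a reversible diffusion. We know of no earlier theorem that gives the RLCT law for mini-batch iterates under a step-size condition independent of the singularity type. For two-layer networks, Aoyagi & Watanabe (2005) compute the RLCT with one input and no biases, and Aoyagi (2019) gives upper bounds of the kind in our Theorem 3.

### 1.2 Our Contribution

(i) **The long-run law of the discrete algorithm.** We prove that the occupation law of noisy SGD approximates the Gibbs measure with small relative error, at arbitrary analytic singularities. No spectral gap enters the condition on the learning rate, and no moment bound is assumed (Theorem 1).

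(ii) **An exact error law.** The excess loss divided by $T$ is asymptotically Gamma distributed with shape $\lambda$. Its time average along one run converges to $\lambda$, and so does its stationary mean in the well (Theorem 2).

(iii) **The cost of width.** For two-layer PINNs we find the order of $\lambda$, with matching upper and lower bounds in every dimension (Theorem 3).

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the general results, and Section 4 applies them to two-layer networks. Section 5 discusses their scope. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem setup and background

Let $u_\theta$, $\theta\in\mathbb R^M$, be a network, and let $r_\theta(x)$ be its residual at $x$. For an equation $\mathcal Lu=f$ on a bounded domain $U\subset\mathbb R^d$, the residual is $\mathcal Lu_\theta-f$ at interior points and the mismatch with the data at boundary points. Points are drawn from a probability measure $\nu$, which may be continuous or empirical. Set

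$$L(\theta)=\int r_\theta^2\,d\nu,\qquad L_\delta=L+\delta R,\qquad\delta\ge0 .$$

The regularizer is either $R=|\theta|^{2s}$ with a positive integer $s$, as in the source paper, or the wall

$$R(\theta)=\sum_{i=1}^M(\theta_i^2-B^2)_+^{10}.\tag{1}$$

The wall does not bias solutions inside $[-B,B]^M$. Noisy regularized SGD with batch size $n$ is

$$\theta_{k+1}=\theta_k-\frac{2\eta}{n}\sum_{i=1}^n\big(r_{\theta_k}(x_{k,i})+\omega_{k,i}\big)\nabla_\theta r_{\theta_k}(x_{k,i})-\eta\delta\nabla R(\theta_k)+\sqrt{2\eta T}\,g_k.\tag{2}$$

The $g_k$ are independent standard Gaussian vectors. The pairs $(x_{k,i},\omega_{k,i})$ are i.i.d. and independent of the $g_k$, with $x\sim\nu$, $\mathbb E[\omega\mid x]=0$ and $|\omega|\le\varsigma\le1$. The variable $\omega$ allows for noisy evaluations of the data.

**Remark 1 (Scaling).** The source paper has $\varsigma=0$. The SDE scaling behind its Laplace formula corresponds to $T=\eta/(2n)$.

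### 2.2 A continuous model with a small drift

We compare (2) with solutions of

$$dX_t=\big(-\nabla L_\delta(X_t)+Tb_t\big)\,dt+\sqrt{2T}\,dW_t,\tag{3}$$

where $b$ is bounded and progressively measurable in a filtration for which $W$ is a Brownian motion. For $b=0$, the density $e^{-L_\delta/T}$ is reversible.

The difficulty is that even a single well can mix very slowly. Take $L(x,y)=x^2(1-x)^2|y|^2$ with $y\in\mathbb R^q$, $q\ge2$, and a wall at $B>1$. The zero set is connected, but the slab $1/3<x<2/3$ has Gibbs mass of order $T^{(q-1)/2}$. The relaxation time is therefore at least of order $T^{-(q+1)/2}$. An argument that accumulates discretization errors over this time forces $\eta$ to be a high power of $T$.

### 2.3 Assumptions and notations

**Assumption 1 (Analytic residual).** *The map $\theta\mapsto r_\theta\in L^\infty(\nu)$ is real-analytic, and $L$ is not constant.*

This covers networks of any depth with tanh, sigmoid or sine activations. The coefficients and data of the PDE need only be bounded and measurable, and polynomial nonlinearities are allowed.

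**Assumption 2 (A well).** *The loss $L_\delta$ equals a constant $L_*$ on a nonempty compact connected set $\mathcal M$. This set has a bounded open neighborhood $O$ such that $L_\delta>L_*$ on $\overline O\setminus\mathcal M$.*

We call the well *exact* if $L_*=0$. Define

$$V=L_\delta-L_*,\qquad Z(T)=\int_Oe^{-V/T}d\theta,\qquad \pi_T=Z(T)^{-1}e^{-V/T}\mathbf 1_O\,d\theta,\qquad \ell=\log(1/T).$$

The classical asymptotics of Laplace integrals with analytic phase (Watanabe, 2009; Lin, 2017), applied on finitely many boxes where $V$ is analytic, give

$$Z(T)\sim c\,T^\lambda\ell^{\,j}\qquad(T\to0)\tag{4}$$

with $c>0$, an integer $j\ge0$ and a rational $\lambda\in(0,M/2]$. This $\lambda$ is the RLCT of the well. It equals $M/2$ at a nondegenerate minimum.

Our small parameter is

$$\kappa=\eta+\frac{\eta\varsigma^2}{nT}\ \ \text{ for an exact well},\qquad\kappa=\frac{\eta}{T^{3/2}}\ \ \text{ otherwise}.$$

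Fix any $\gamma\ge2$. Throughout, $T$ is sufficiently small and $\eta\ge T^\gamma$. The constants $c,C,A>0$ depend only on the problem, the well and $\gamma$. Put $t_{\max}=\exp(\ell^{3/2})$. An event is *negligible* if its probability is at most $Ce^{-c\ell^2}$. A union of polynomially many such events, in $1/T$ and $t_{\max}$, is negligible.

In (3), we modify $V$ outside $O$ so that it becomes a nonnegative $C^4$ function on a large flat torus, vanishing only on $\mathcal M$. Its Gibbs measure $\pi$ differs from $\pi_T$ by $O(e^{-c/T})$. For a small $v_1\in(0,1)$ fixed in Section A, the sets $\Omega=\{V\le v_1\}$ and $\Omega_0=\{V\le v_1/2\}$ of the torus are compact neighborhoods of $\mathcal M$ inside $O$.

## 3 The Long-Run Law of Noisy Regularized SGD

The first step is to follow the algorithm, for a superpolynomial time, by a solution of (3).

**Proposition 1 (Shadowing).** *Let $T\ell^2\le v\le v_1$ and $\ell\sqrt\kappa\le c$. Let $\theta_0\in O$ satisfy $V(\theta_0)<v$. The iterates (2) can be coupled with a solution of (3) such that $X_0=\theta_0$ and $|b|\le C\ell\sqrt\kappa\,v/T$. Outside a negligible event,*

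$$|\theta_{\lfloor t/\eta\rfloor}-X_t|\le C\ell\sqrt{\kappa v}$$

*for all $t\le t_{\max}$ up to the first time at which $V(X_t)=v$.*

The proof is in Section B. At level $v$, the negative curvature is $O(\sqrt v)$, so errors grow by at most a constant factor in time $v^{-1/2}$. In an exact well, the mini-batch noise is strong only in directions that contract quickly. Damian et al. (2021) use these two facts for label noise. We cancel the remaining discrepancy by a control, in the spirit of Hairer & Mattingly (2006).

**Proposition 2 (Descent and confinement).** *There is $c_0>0$ with the following property. Let $T\ell^2\le v\le v_1$, $|b|\le c_0v/T$ and $V(X_0)\le v/2$. Outside a negligible event, $X$ enters $\{V\le v/8\}$ by time $C/v$, and $V(X_t)<v$ for all $t\le t_{\max}$.*

This is proved in Section C. It remains to show that a small drift cannot move mass through the bottlenecks of $\mathcal M$, however long it acts.

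**Proposition 3 (Stability without a spectral gap).** *Let $|b|\le\beta$, where $T^\gamma\le\beta\le c\ell^{-2}$. Let $V(X_0)\le T\ell^2$ and $T^{-A}\le t\le t_{\max}$. If $p$ is the law of $X$ at an independent uniform time in $[T^2,t]$, then every Borel set $E$ satisfies*

$$|p(E)-\pi(E)|\le C\beta\ell^2\,\pi(E)+T^{2\gamma}.$$

For finite Markov chains, relative perturbation bounds without a spectral gap are due to O'Cinneide (1993). In Section D, the states are replaced by finitely many log-concave pieces obtained from resolution of singularities. We compare the pieces through level-set truncations of the kind used by Stampacchia (1965). Together, the three propositions give the main result.

**Theorem 1 (Long-run law).** *Under Assumptions 1 and 2, there are $A,C$ such that the following holds whenever $\epsilon:=C\sqrt\kappa\,\ell^5\le1$. Let $\theta_0\in\Omega_0$ and $T^{-A}\le K\le t_{\max}$, and let $\tau$ be an independent uniform index in $\{0,\dots,K-1\}$. Then $\theta_\tau$ can be coupled with a random vector $Y$ such that*

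$$\mathbb P\big(|\theta_\tau-Y|>\epsilon\sqrt T\big)\le T^\gamma,\qquad|\mathbb P(Y\in E)-\pi_T(E)|\le\epsilon\,\pi_T(E)+T^\gamma$$

*for every Borel set $E$.*

The length $\sqrt T$ is the width of $\pi_T$ in a nondegenerate direction, so the theorem resolves even the narrowest directions. Since the error is relative and $\gamma$ is arbitrary, it also describes parts of $\mathcal M$ that are visited only a polynomially small fraction of the time.

### 3.1 The error estimate

**Theorem 2 (Error law).** *Under Assumptions 1 and 2, let $T\to0$ with $\kappa\ell^{10}\to0$. Let $\theta_0\in\Omega_0$ and $T^{-A-1}\le K\le t_{\max}$.*

*(i) The variable $(L_\delta(\theta_\tau)-L_*)/T$ converges in law to the Gamma distribution with shape $\lambda$ and scale one.*

*(ii) In probability,*

$$\frac1{KT}\sum_{k<K}\big(L_\delta(\theta_k)-L_*\big)\longrightarrow\lambda .$$

*(iii) Project each iterate onto a fixed closed box containing $\overline O$, and let $\mu$ be the invariant law of this chain. Then*

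$$\int L_\delta\,d\mu(\,\cdot\mid\Omega_0)=L_*+(\lambda+o(1))\,T .$$

Both theorems are proved in Section E. For an exact well with $\varsigma=0$, the upper restriction on the step is just $\eta=o(\ell^{-10})$, for every batch size. In the scaling of Remark 1 with fixed $n$, the long-run loss in an exact well is therefore $(\lambda+o(1))\,\eta/(2n)$.

**Remark 2 (Sharpness).** Take $r_\theta=\theta\in\mathbb R$, $\delta=0$ and $\omega=\pm\varsigma$, so that $\lambda=1/2$. The stationary loss of (2) is

$$\frac T2\cdot\frac{1+2\eta\varsigma^2/(nT)}{1-\eta}.$$

It is asymptotic to $\lambda T$ if and only if $\kappa\to0$. For exact wells, arbitrary singularities thus cost at most logarithmic factors in the learning rate, compared with a quadratic loss.

## 4 Application: The Impact of Width on Accuracy

Consider the two-layer network

$$u_\theta(x)=\sum_{k=1}^ma_k\tanh(\boldsymbol w_k\cdot x+b_k),\qquad M=(d+2)m,$$

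with the wall (1) and $\delta>0$. Suppose that the solution $u^*$ is such a network of width $m_0$, where $1\le m_0<m$. Its parameters lie in $(-B,B)$, its weights $a_j^*$ and $\boldsymbol w_j^*$ are nonzero, and its pairs $(\boldsymbol w_j^*,b_j^*)$ are distinct up to sign.

Let $r_\theta=\mathcal A(u_\theta-u^*)$, where $\mathcal A:C^2(\overline U)\to L^\infty(\nu)$ is bounded, linear and injective. An example is a uniquely solvable second-order elliptic Dirichlet problem, sampled over the interior and the boundary.

**Theorem 3 (The error constant of two-layer PINNs).** *In this setting, the following hold.*

*(i) The set $\{L_\delta=0\}$ is a single exact well. Its RLCT does not depend on $\mathcal A$, $U$ or $\nu$. For each $k$, we have $\|u_\theta-u^*\|_{C^k(\overline U)}^2\le C_kL(\theta)$ on $O$.*

*(ii) For every integer $q\ge2$,*

$$\max\left\{m_0,\ \min\left\{\binom{q+d}{d},\frac mq\right\}\right\}\le2\lambda\le(d+2)m_0+\frac1q\left[d(m-m_0)+\binom{q+d}{d+1}\right].$$

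*In particular, $\lambda\asymp m_0+m^{d/(d+1)}$, with constants depending only on $d$.*

*(iii) For almost every admissible $B$, Theorem 2 also holds with $L$ in place of $L_\delta$.*

The proof is in Section F. A nondegenerate minimum would give $\lambda=(d+2)m/2$, which is linear in the width. The true constant is sublinear in $m$.

The source paper's main experiment has $u^*=\tanh(2x+1)$ and $m=10$. With continuous sampling and boundary terms, the choice $q=4$ gives $\lambda\le31/8$, whereas parameter counting gives $15$.

## 5 Conclusion and Discussion

Within a well of an analytic loss, noisy mini-batch SGD reproduces the Gibbs measure, and its long-run excess loss is the temperature times the RLCT. For exact solutions, this remains true at nearly constant learning rates and with a single sample per step.

**Limitations.** The results concern one well. They do not determine the relative weights of different wells, and they require injected noise. The problem is fixed as $T\to0$, and the constants, including the exponent $A$, are not uniform in the width. We do not know whether the logarithms can be removed. For wells that are not exact, our condition $\eta=o(T^{3/2}\ell^{-10})$ excludes the scaling of Remark 1 and may not be sharp.

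## References

Anonymous. Modeling training dynamics and error estimates of DNN-based PDE solvers: A continuous-time framework. Manuscript under review, n.d.

M. Aoyagi. Learning coefficient of Vandermonde matrix-type singularities in model selection. *Entropy*, 21, 2019.

M. Aoyagi and S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Transactions*, J88-D-II, 2005.

M. F. Atiyah. Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics*, 23, 1970.

W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

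S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27, 1999.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Annals of Mathematics*, 164, 2006.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.

E. Lau, Z. Furman, G. Wang, D. Murfet, and S. Wei. The local learning coefficient: A singularity-aware complexity measure. *AISTATS*, 2025.

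Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *JMLR*, 20, 2019.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics*, 8, 2017.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks. *Journal of Computational Physics*, 378, 2019.

A. Shalova, A. Schlichting, and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

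G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier*, 15, 1965.

H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

Y. Wang and L. Zhu. An Eyring–Kramers formula for singular wells. arXiv:2611.14603, 2026.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

J. Zhang, C. Mao, and D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.

## A Geometry of the Gibbs Measure

Since $V$ is nonnegative and $C^4$ on the torus,

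$$|\nabla V|\le C\sqrt V,\qquad\nabla^2V\succeq-C\sqrt V\,I.\tag{5}$$

The first bound is standard and makes $\sqrt V$ Lipschitz. The second follows from

$$0\le V(x+h)+V(x-h)\le2V(x)+\langle h,\nabla^2V(x)h\rangle+C|h|^4$$

with $|h|=V(x)^{1/4}$, or with $h\to0$ if $V(x)=0$.

We use Hironaka's resolution theorem in the following form (Atiyah, 1970; Watanabe, 2009). Let $F\not\equiv0$ be analytic near a point. There is a proper analytic map $\chi$ from a manifold onto a neighborhood of that point, which is an isomorphism over $\{F\ne0\}$. Every point of the manifold is the center of coordinates $z$ in which $F\circ\chi$ and $\det D\chi$ are monomials times nonvanishing analytic functions. Each analytic factor of $F$ then has the same form.

**Lemma 1 (Equivalence of norms).** *Let $F$ be an analytic map from an open subset of $\mathbb R^M$ to a Banach space. Let $\mathcal A$ be a bounded injective linear map from that space to a Hilbert space. Then $\|F\|\le C\|\mathcal AF\|$ on compact sets. In particular, $\|r_\theta\|_\infty^2\le CL(\theta)$ on $O$.*

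*Proof.* If $\mathcal AF$ vanishes near a point, so does $F$. Otherwise, resolve $\|\mathcal AF\|^2$. In each chart, $\|\mathcal AF\circ\chi\|\asymp|z^{\mathbf k}|$ for some multi-index $\mathbf k$. The Taylor coefficients of $\mathcal AF\circ\chi$ at monomials not divisible by $z^{\mathbf k}$ therefore vanish. By injectivity, so do those of $F\circ\chi$. Hence $\|F\circ\chi\|\le C|z^{\mathbf k}|$ near the center of the chart. By properness, finitely many charts suffice. ∎

Next, near each point of $\mathcal M$, resolve the product of the finitely many analytic expressions for $V$ and, in case (1), the functions $\theta_i^2-B^2$. Consider a chart centered above $\mathcal M$. On each of its orthants, $V\circ\chi$ has a single analytic expression, which vanishes at the center. After changing signs of coordinates, we can absorb its nonvanishing factor into one coordinate without changing the orthant.

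By properness and compactness, we obtain analytic maps $\chi_i:[0,c_i]^M\to O$, $1\le i\le N$, that are injective on the open cubes and satisfy

$$\chi_i(0)\in\mathcal M,\qquad V(\chi_i(z))=z^{\mathbf k_i}\ \ (\mathbf k_i\ne0),\qquad|\det D\chi_i(z)|\asymp z^{\mathbf h_i}.$$

Their images cover a neighborhood of $\mathcal M$. Fix $v_1$ so that they cover $\Omega$.

**Lemma 2 (Log-concave pieces).** *There are probability measures $\pi_1,\dots,\pi_N$ and weights $w_i\ge T^C$ such that, for $f\in H^1$ of the torus:*

*(a) $c\,\mathbf 1_\Omega\pi\le\sum_iw_i\pi_i\le C\pi$;*

*(b) $\operatorname{Var}_{\pi_i}f\le C\ell^2\int|\nabla f|^2d\pi_i$;*

*(c) $|\pi_if-\pi_jf|^2\le T^{-C}\int|\nabla f|^2d\pi$;*

*(d) if $T\ell^2\le v\le v_1$ and $f$ is smooth and supported in $\{v/8<V<v\}$, then $\int f^2d\pi\le C(T/v)^2\int|\nabla f|^2d\pi$.*

*Proof.* Put $z=e^{-y}$ coordinatewise, and define

$$\Psi_i(y)=(\mathbf h_i+\mathbf 1)\cdot y+T^{-1}e^{-\mathbf k_i\cdot y},\qquad y\in(-\log c_i,\infty)^M .$$

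This function is convex. Let $w_i\pi_i$ be the image of $e^{-\Psi_i}dy$ under the Lipschitz map $y\mapsto\chi_i(e^{-y})$, divided by the normalizing constant of $\pi$. That constant lies between $cT^{M/2}$ and $C$. Change of variables gives (a). The cube $z\in(0,T)^M$ contributes at least $T^C$ to $\int e^{-\Psi_i}$, so $w_i\ge T^C$. By density, we may assume that $f$ is smooth.

(b) The normalized density of $y$ is at most $T^{-C}e^{-(\mathbf h_i+\mathbf 1)\cdot y}$, so $\mathbb E|y|^2\le C\ell^2$. A log-concave law has Poincaré constant at most a universal multiple of $\mathbb E|y-\mathbb Ey|^2$ (Kannan et al., 1995; Bobkov, 1999). The Lipschitz map transfers this inequality to $\pi_i$.

(c) If two probability measures $\mu,\mu'$ have a common part of mass $o$, then

$$|\mu f-\mu'f|^2\le\frac2o\,(\operatorname{Var}_\mu f+\operatorname{Var}_{\mu'}f).$$

On a ball of radius $\sqrt T$ centered on $\mathcal M$, we have $V\le CT$, so the density of $\pi$ is at least $c$. Hence the variance of $f$ under the uniform law on this ball is at most $T^{-C}\int|\nabla f|^2d\pi$. By (a) and (b), the same bound holds for $\pi_i$.

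The measure $\pi_i$ has density at most $T^{-C}$ and gives mass at least $T^C$ to the ball centered at $\chi_i(0)$. It therefore shares mass at least $T^C$ with the uniform law on that ball. Since $\mathcal M$ is connected, a $\sqrt T/4$-net joins $\chi_i(0)$ to $\chi_j(0)$ by at most $CT^{-M/2}$ such balls, with consecutive overlaps bounded below. Summing along this chain proves (c).

(d) In chart $i$, choose $j$ with $k_{ij}\ge1$, and write $f$ also for its pullback. On its support, $-\partial_j\Psi_i\ge v/(16T)$. Integrate by parts in $y_j$. The boundary term at the lower end is nonpositive, and $f$ vanishes for large $y_j$. Hence

$$\frac v{16T}\int f^2e^{-\Psi_i}\le\int f^2\,\partial_je^{-\Psi_i}\le2\int|f||\partial_jf|\,e^{-\Psi_i}.$$

Apply Cauchy–Schwarz, sum over $i$, and use (a). ∎

## B Proof of Proposition 1

**Step 1: The control.** Let $W$ be independent of the samples, with $\sqrt\eta\,g_k=W_{(k+1)\eta}-W_{k\eta}$. Use the filtration generated by all the samples and the past of $W$. Write

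$$\bar X_k=X_{k\eta},\qquad D_k=\theta_k-\bar X_k,\qquad H_k=\nabla^2V(\bar X_k),$$

$$\Phi_{k,j}=(I-\eta H_{k-1})\cdots(I-\eta H_j),\qquad\Phi_{k,k}=I.$$

Divide time into blocks of $\bar k=\lceil1/(\eta\sqrt v)\rceil$ steps, and index each block from zero. Put $\varrho=C_1\ell\sqrt{\kappa v}$, with $C_1$ chosen in Step 5. During step $k$ of a block, set

$$Tb_t=\Phi_{k+1,0}D_0/(\bar k\eta).$$

Switch $b$ off permanently when $V(X)$ reaches $v$, or when a block starts with $|D_0|>\varrho$. All estimates below concern times up to this moment.

By (5), $\|I-\eta H_j\|\le1+C\eta\sqrt v$, so $\|\Phi_{k,j}\|\le C_\Phi$ within a block. Thus $|Tb|\le C_\Phi\varrho\sqrt v$, which is the stated bound. Taking $\ell\sqrt\kappa$ small ensures $|Tb|\le v$.

Within a block, $X$ depends only on $W$ and on the samples of earlier blocks.

**Step 2: The error recursion.** By (5), Gaussian tails and $T\ell^2\le v$, outside a negligible event we have $|X_t-\bar X_k|\le C\sqrt{\eta v}$ throughout every step. Let $\xi_j$ be $\nabla L(\theta_j)$ minus its mini-batch estimate. As long as the iterates are in $O$, Taylor expansion gives

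$$D_{j+1}=(I-\eta H_j)D_j-\Phi_{j+1,0}D_0/\bar k+\eta(\xi_j+H_j\zeta_j+e_j).$$

Here $\zeta_j$ is the average of $X_t-\bar X_j$ over the step, so $|\zeta_j|\le C\sqrt{\eta v}$, and $|e_j|\le C(|D_j|^2+\eta v)$. Consequently,

$$D_k=\Big(1-\frac k{\bar k}\Big)\Phi_{k,0}D_0+\sum_{j<k}\eta\,\Phi_{k,j+1}(\xi_j+H_j\zeta_j+e_j).\tag{6}$$

We claim that, outside a negligible event,

$$\max_{j<k}|D_j|\le\sqrt v\quad\Longrightarrow\quad\Big|\sum_{j<k}\eta\,\Phi_{k,j+1}(\xi_j+H_j\zeta_j)\Big|\le C\ell\sqrt{\kappa v},\tag{7}$$

where $C$ does not depend on $C_1$.

Fix $k$ and a coordinate vector $e$, and put $\phi_j=\Phi_{k,j+1}^\top e$. Condition on $W$ and the earlier blocks, so that the $\phi_j$ are deterministic. Then

$$\sum_{j<k}\eta\,\langle\phi_j,\xi_j\rangle\,\mathbf 1\{|D_j|\le\sqrt v\}\tag{8}$$

is a sum of martingale differences when the samples are revealed one at a time.

**Step 3: A general well.** The relevant $\xi_j$ are bounded. Azuma's inequality bounds (8) by $C\ell\sqrt\eta\,v^{-1/4}$ outside a negligible event. The terms $H_j\zeta_j$ contribute at most $Cv^{-1/2}\sqrt{\eta v}=C\sqrt\eta$. Since $\kappa\ge\eta v^{-3/2}$, this proves (7).

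**Step 4: An exact well.** Both regularizers are sums of squares of $C^4$ functions. Hence $V=\|\mathbf r\|^2$ on $O$, for a Hilbert-valued $C^4$ map $\mathbf r$ on $\mathbb R^M$ whose first component is $r_\theta\in L^2(\nu)$. Put $J_j=\sqrt2\,D\mathbf r(\bar X_j)$ and $G_j=J_j^*J_j$. Then $H_j=G_j+O(\sqrt v)$, and

$$\phi_{j-1}=(I-\eta G_j)\phi_j+O(\eta\sqrt v).\tag{9}$$

It follows that $|\phi_{j-1}|^2\le|\phi_j|^2-\eta\|J_j\phi_j\|^2+C\eta\sqrt v$. Summing gives

$$\sum_{j<k}\eta\|J_j\phi_j\|^2\le C.\tag{10}$$

*Mini-batch noise.* If $|D_j|\le\sqrt v$, then Lemma 1 gives $\|r_{\theta_j}\|_\infty\le C\sqrt v$. The predictable variance of (8) is therefore at most

$$C\,\frac{\eta(v+\varsigma^2)}n\sum_{j<k}\eta\big(\|J_j\phi_j\|^2+v\big)\le C\kappa v .$$

Each sample contributes an increment of size at most $C\eta(\sqrt v+\varsigma)/n\le C\sqrt{\kappa v}/\ell$. By Freedman's inequality, (8) has absolute value at most $\ell\sqrt{\kappa v}$ outside a negligible event.

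*Variation of $J$.* For $x,x'\in O$ with $V(x),V(x')\le v$,

$$\langle\nabla V(x'),x'-x\rangle=2\langle\mathbf r(x'),\mathbf r(x')-\mathbf r(x)\rangle+O(\sqrt v\,|x'-x|^2)\ge-Cv-C\sqrt v\,|x'-x|^2 .$$

By Itô's formula, $Q_s=|X_{j\eta+s}-\bar X_j|^2$ has drift at most $C(v+\sqrt v\,Q_s)$. Its martingale part has quadratic variation $8TQ_s\,ds$.

Fix $t=(i-j)\eta\le2v^{-1/2}$, and stop when $Q$ reaches $C'vt$. The stopped martingale exceeds $vt$ before time $t$ with probability at most $e^{-v/(16C'T)}$. Otherwise, Gronwall's inequality gives $Q\le Cvt$, with $C$ independent of $C'$. Choose $C'>C$. Outside a negligible event, all pairs of indices in a block then satisfy

$$\|J_i-J_j\|\le C\sqrt{v\,|i-j|\,\eta}.\tag{11}$$

*Discretization error.* Fix $j$ and put $P=I-\eta G_j$. Freezing the coefficient in (9) gives

$$\phi_j=P^{k-1-j}e+\sum_{i=j+1}^{k-1}\eta P^{i-j-1}\Big[J_j^*(J_j-J_i)\phi_i+(J_j-J_i)^*J_i\phi_i+O(\sqrt v)\Big].$$

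With $t_i=(i-j)\eta$, the spectral theorem yields

$$\|G_jP^{i-j-1}\|\le C(1+t_i)^{-1},\qquad\|G_jP^{i-j-1}J_j^*\|\le C(1+t_i)^{-3/2}.$$

Using (11), and then (10) with Cauchy–Schwarz, we obtain

$$|G_j\phi_j|\le\frac C{1+t_k}+C\sqrt v\sum_{i=j+1}^{k-1}\eta\left[\frac1{1+t_i}+\frac{\|J_i\phi_i\|}{\sqrt{1+t_i}}\right]\le\frac C{1+(k-j)\eta}+C\ell\sqrt v .$$

Thus $\sum_{j<k}\eta|H_j\phi_j|\le C\ell$, and the terms $H_j\zeta_j$ contribute at most $C\ell\sqrt{\eta v}$. This proves (7).

**Step 5: Closing the induction.** Choose $C_1$ so large that the bound in (7), plus the contribution of the terms $\eta v$ in $e_j$, is at most $\varrho/2$. Suppose that $|D_j|\le(C_\Phi+1)\varrho$ for all $j<k$. For small $\ell\sqrt\kappa$, this implies $\theta_j\in O$ and $|D_j|\le\sqrt v$. The remaining terms in the sum in (6) are then at most $Cv^{-1/2}\varrho^2\le\varrho/2$.

Hence $|D_k|\le(C_\Phi+1)\varrho$. At $k=\bar k$, the first term of (6) vanishes, so the next block starts with $|D_0|\le\varrho$. A union bound over blocks and steps completes the proof. ∎

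## C Proof of Proposition 2

We first record a smoothing bound. Suppose that $|Tb|\le1$ and $t\ge T^2$. Remove the drift on $[t-T^2,t]$ by Girsanov's theorem and apply Cauchy–Schwarz. This gives

$$\mathbb E|f(X_t)|\le T^{-C}\|f\|_{L^2(dx)}.\tag{12}$$

Outside a negligible event, $X$ moves by at most $T$ during $[0,T^2]$, so $V\le0.6v$ on that interval.

Let $t_*=C_2/v$. Call a path of duration $t_*$ *bad* if it stays in $\{v/8<V<v\}$ throughout, or if it reaches $\{V\ge v\}$. Let $h(x)$ be the probability of a bad path for the process with $b=0$ started at $x$.

Start this reversible process from $\pi$. Its Dirichlet form is $T\int|\nabla f|^2d\pi$. By Lemma 2(d), it stays in the band with probability at most $e^{-cv^2t_*/T}$. This is at most $e^{-v/T}$ for large $C_2$.

To bound the chance of reaching level $v$, use a time grid of mesh $T^2$. At each grid time, $\pi(V\ge0.9v)\le T^{-C}e^{-0.9v/T}$. Within a grid interval, $V$ changes by $0.1v$ with probability at most $Ce^{-cv^2/T^3}$. Therefore

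$$\int h\,d\pi\le T^{-C}e^{-0.9v/T},\qquad\int_{\{V\le0.6v\}}h\,dx\le T^{-C}e^{-0.3v/T}.$$

Now return to the process with drift. By Girsanov's theorem and Cauchy–Schwarz, the conditional probability that its path after time $T^2$ is bad is at most

$$\exp\big(c_0^2C_2v/(4T)\big)\,h(X_{T^2})^{1/2}.$$

Apply (12) to $h^{1/2}\mathbf 1\{V\le0.6v\}$. For small $c_0$, the resulting bound is $T^{-C}e^{-0.1v/T}$, which is negligible.

Thus, outside a negligible event, $X$ visits $\{V\le v/8\}$ during $[T^2,T^2+t_*]$ without having reached level $v$. Repeat the argument conditionally at the first such visit. Each repetition takes time at least $T^2$, so a union bound gives confinement up to $t_{\max}$. ∎

## D Proof of Proposition 3

By Proposition 2 with $v=2T\ell^2$, the mass $p(\Omega^c)$ is negligible.

**Step 1: An inequality on each level set.** Let $p_s$ be the density of $X_s$, and put $S=T(t-T^2)$. Let $\bar b(x)$ be the conditional mean of $b$ at the uniform time, given that $X=x$ at that time. Then $|\bar b|\le\beta$. Itô's formula gives, in distributions,

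$$\nabla\cdot\big(\nabla p+p\nabla V/T-p\bar b\big)=(p_t-p_{T^2})/S .$$

All the densities are in $L^2$ by (12). Hence $\Delta p\in H^{-1}$, and so $p\in H^1$. Put $\rho=dp/d\pi$. For every $f\in H^1$ with values in $[0,1]$,

$$\int(\nabla\rho-\rho\bar b)\cdot\nabla f\,d\pi\le1/S.\tag{13}$$

Let $\vartheta=C_3\beta\ell\le1$, with $C_3$ chosen in Step 2, and put $\psi=\vartheta^{-1}\log\rho$. For $j\in\mathbb Z$, define

$$E_j=\{j<\psi\le j+1\},\qquad q_j=p(E_j),\qquad f_j=\min\{1,(\psi-j)_+\}.$$

Each $f_j$ is a Lipschitz function of $\rho$, and $\nabla f_j=\mathbf 1_{E_j}\nabla\rho/(\vartheta\rho)$ almost everywhere. Testing (13) with $f_j$ gives

$$\vartheta\int|\nabla f_j|^2dp\le\beta\int|\nabla f_j|\,dp+1/S.$$

By Young's inequality,

$$e^{j\vartheta}\int|\nabla f_j|^2d\pi\le\int|\nabla f_j|^2dp\le\frac{q_j}{C_3^2\ell^2}+\frac2{\vartheta S}.\tag{14}$$

**Step 2: Decay away from the medians.** Let $\mathsf m_i\in[-\infty,\infty)$ be a median of $\psi$ under $\pi_i$. If $\mathsf m_i\le j-1$, then $f_{j-1}$ vanishes on half the mass of $\pi_i$ and equals one on $E_j$. Hence $\pi_i(E_j)\le2\operatorname{Var}_{\pi_i}f_{j-1}$. Similarly, $\mathsf m_i\ge j+2$ implies $\pi_i(E_j)\le2\operatorname{Var}_{\pi_i}f_{j+1}$.

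Suppose that $j$ is at distance at least two from all the medians. Lemma 2(a,b) gives

$$q_j\le p(\Omega^c)+C\ell^2e^{(j+1)\vartheta}\int\big(|\nabla f_{j-1}|^2+|\nabla f_{j+1}|^2\big)\,d\pi .$$

For a sufficiently large constant $C_3$, (14) turns this into

$$q_j\le\tfrac14(q_{j-1}+q_{j+1})+\iota,\qquad\iota=p(\Omega^c)+\frac{C\ell^2}{\vartheta S}.$$

Let $A'$ be a large constant. Choose $A$ so that $\iota\le T^{A'}$, and put $D=\lceil2A'\ell\rceil+2$. Call $j$ *far* if it is at distance at least $D$ from every median. Iterating the last inequality, and using $q_j\le1$, we find

$$q_j\le2^{-(D-2)}+2\iota\le3T^{A'}\qquad\text{for every far }j.\tag{15}$$

**Step 3: The upper tail under $p$.** Always $p(\log\rho\le x)\le e^x$. By (12), $\int\rho\,dp\le e^{C/T}$. Therefore all but $2e^{-1/T}$ of the mass of $p$ lies in at most $C/(T\vartheta)\le CT^{-1-\gamma}$ of the sets $E_j$.

Let $\mathsf m=\max_i\mathsf m_i$. For large $A'$, (15) gives

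$$p(\psi>\mathsf m+D+1)\le T^{2\gamma}.\tag{16}$$

It follows that $e^{\vartheta(\mathsf m+D+1)}\ge1-T^{2\gamma}$, and hence $\mathsf m\ge-D-2$.

**Step 4: The lower tail under $\pi$.** Each of the $N$ medians excludes at most $2D$ integers from being far. Thus there is a far integer $j$ with

$$\mathsf m-2ND-2\le j\le\mathsf m-D.$$

Since $D\vartheta\le C\beta\ell^2$, taking $\beta\ell^2$ small ensures $j\vartheta\ge-1$. Then (14) and (15) give $\int|\nabla f_j|^2d\pi\le CT^{A'}$.

The function $f_j$ equals one on half the mass of the piece with median $\mathsf m$. By Lemma 2(a,b), its mean on that piece is at least $1-T^{A'/2-C}$. By Lemma 2(c), the same holds on every piece, with an exponent $C$ that does not depend on $A'$. For large $A'$, Lemma 2(a) now yields

$$\pi(\psi\le j)\le T^{2\gamma}.\tag{17}$$

Since $\int\rho\,d\pi=1$, this forces $j\le1$. Both $|j|$ and $|\mathsf m|$ are therefore at most $CD$.

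By (16) and (17), we have $\rho\le1+C\beta\ell^2$ outside a set of $p$-mass $T^{2\gamma}$, and $\rho\ge1-C\beta\ell^2$ outside a set of $\pi$-mass $T^{2\gamma}$. The proposition follows. ∎

## E Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose that the current iterate lies in $O$ and has $V\le v/2$, where $T\ell^2\le v\le v_1$. The drift in Proposition 1 is small enough for Proposition 2. Since $\sqrt V$ is Lipschitz, outside a negligible event the iterates enter $\{V\le v/4\}$ within $C/(\eta v)$ steps, without leaving $O$.

Start with $v=v_1$ and halve $v$ repeatedly, using the strong Markov property. After $k_0\le C/(\eta T)$ steps, we have $V\le v/2$ for some $v\in[T\ell^2,2T\ell^2)$.

From that time, apply Proposition 1 with this $v$. The drift satisfies $|b|\le\beta=C\sqrt\kappa\,\ell^3$. By Proposition 2, the coupling lasts for the whole horizon, with distance at most $C\ell^2\sqrt{\kappa T}$. In particular, outside a negligible event,

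$$\theta_k\in O\ \text{ for }k\le K,\qquad V(\theta_k)\le3T\ell^2\ \text{ for }k_0\le k\le K.\tag{18}$$

Let $Y$ be the value of $X$ at an independent uniform time $s\in[T^2,K\eta]$. The index $k_0+\lfloor s/\eta\rfloor$ can be coupled to equal $\tau$, except with probability $O(1/(\eta TK))$. This is at most $T^{2\gamma}$ for large $A$. Proposition 3 gives the stated bound on the law of $Y$. ∎

*Proof of Theorem 2.* By (4), for every $x>-1$,

$$\int e^{-xV/T}d\pi_T=\frac{Z(T/(1+x))}{Z(T)}\longrightarrow(1+x)^{-\lambda}.$$

Thus, under $\pi_T$, the variable $V/T$ converges to the Gamma law together with all its moments. Since $\sqrt V$ is Lipschitz and $\epsilon\to0$, Theorem 1 gives (i).

Let $F=\min\{|L_\delta-L_*|/T,\,3\ell^2\}$. The relative bound in Theorem 1 also gives $\mathbb EF(\theta_\tau)\to\lambda$, uniformly over $\theta_0\in\Omega_0$, already for the horizon $K_0=\lceil T^{-A}\rceil$.

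For (ii), split the run into epochs of length $K_0$. There are at least $1/(2T)$ of them, and by (18) all start in $\Omega_0$ outside a negligible event. For such a start, the average of $F$ over the epoch has conditional mean $\lambda+o(1)$. The deviations from the conditional means are martingale differences bounded by $3\ell^2$, so their average has variance $O(T\ell^4)$. By (18), $F=V/T$ after time $k_0$. The first $k_0$ steps and the last incomplete epoch contribute $o(1)$. This proves (ii).

For (iii), the projected chain satisfies Doeblin's condition. Hence $\mu$ exists and is unique, and $\mu(\Omega_0)>0$. The chain agrees with (2) until it leaves $O$.

Let $\mu_0=\mu(\cdot\mid\Omega_0)$, and let $\bar\mu$ be the occupation law over $K_0$ steps started from $\mu_0$. Invariance gives $\bar\mu\le\mu/\mu(\Omega_0)$, so $\bar\mu\le\mu_0$ on $\Omega_0$. By (18), $\bar\mu$ gives mass at least $1-T^\gamma$ to $O\cap\{V\le3T\ell^2\}\subset\Omega_0$. The two laws therefore differ by at most $T^\gamma$ in total variation. Since $V\le1$ on $\Omega_0$,

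$$\int V\,d\mu_0=T\int F\,d\bar\mu+O(T^\gamma)=(\lambda+o(1))\,T.\qquad∎$$

## F Proof of Theorem 3

**Part (i).** The constant function and the functions $\tanh(\boldsymbol w\cdot x+b)$, for $\boldsymbol w\ne0$ and pairs $(\boldsymbol w,b)$ distinct up to sign, are linearly independent (Sussmann, 1992). Every zero of $L_\delta$ therefore contains, up to sign, the inner parameters of each neuron of $u^*$.

For fixed inner parameters, the admissible outer weights form a convex set. We can thus move within the zero set until exactly $m_0$ outer weights are nonzero. The other neurons can then be moved freely. Any active neuron can be transferred to an idle slot, with either sign, by matching their inner parameters and shifting the outer weight. Since $m>m_0$, these moves connect all such configurations.

Now consider the Banach space of bounded holomorphic functions, real on real points, on a thin complex neighborhood of a ball containing $\overline U$ and $0$. For bounded $\theta$, the map $\theta\mapsto u_\theta-u^*$ is analytic into this space. The map $\mathcal A$ is injective on the space by the identity theorem.

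By Lemma 1, $L(\theta)$ is comparable to the squared norm of $u_\theta-u^*$ in this space. Cauchy's estimates give the $C^k$ bounds, including at $x=0$. The losses of any two problems are comparable to a common norm, so they have the same exponent in (4).

**Part (ii), upper bound.** Let $\varepsilon=\sqrt T$. Place $m_0$ neurons within distance $\varepsilon$ of those of $u^*$. For the others, take $|\boldsymbol w_k|\le\varepsilon^{1/q}$ and $|b_k|\le B$.

Expand the sum of the extra neurons in powers of $x$. The terms of degree at least $q$ total $O(\varepsilon)$ in $C^2(\overline U)$. For $|\alpha|<q$, the coefficient of $x^\alpha$ is a linear form in the extra outer weights, of norm $O(\varepsilon^{|\alpha|/q})$.

Partition $[-B/2,B/2]^{m-m_0}$ according to the values of these forms, using intervals of length $\varepsilon$. Some cell has volume at least $c\prod_{|\alpha|<q}\varepsilon^{1-|\alpha|/q}$. Subtracting one of its points gives a set of equal volume inside the box, on which all the forms are at most $\varepsilon$ in absolute value.

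For these parameters, $V\le CT$. Hence

$$Z(T)\ge c\,\varepsilon^{(d+2)m_0+d(m-m_0)/q+\sum_{|\alpha|<q}(1-|\alpha|/q)}.$$

Since $\sum_{|\alpha|<q}(q-|\alpha|)=\binom{q+d}{d+1}$, the upper bound follows from (4).

**Part (ii), lower bound.** Near each zero, $m_0$ of the features are uniformly linearly independent. Integrating over their outer weights gives $Z(T)\le CT^{m_0/2}$, so $2\lambda\ge m_0$.

Next, let $F(\theta)=(\partial^\alpha u_\theta(0))_{|\alpha|\le q}$, and let $F^*$ be the same vector for $u^*$. These vectors have dimension $N_q=\binom{q+d}d$. By part (i), $V/T\ge|F-F^*|^2/(2\varepsilon^2)$ on $O$, where now $\varepsilon^2=CT$. For a standard Gaussian vector $\xi\in\mathbb R^{N_q}$,

$$e^{-|F-F^*|^2/(2\varepsilon^2)}=\mathbb E\,e^{i\xi\cdot(F-F^*)/\varepsilon},\qquad\xi\cdot F=\sum_ka_kP_\xi(\boldsymbol w_k,b_k),$$

where

$$P_\xi(\boldsymbol w,b)=\sum_{|\alpha|\le q}\xi_\alpha\tanh^{(|\alpha|)}(b)\,\boldsymbol w^\alpha .$$

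Enclose $O$ in a box. Bound the indicator of the outer weights by a multiple of a Gaussian density, and integrate them out. This gives

$$Z(T)\le C\,\mathbb E\left[\left(\int e^{-P_\xi(\boldsymbol w,b)^2/(2\varepsilon^2)}\,d\boldsymbol w\,db\right)^m\right],$$

with the inner integral over a fixed cube.

For a polynomial $P$ of degree at most $q$ on a fixed cube, the Remez inequality gives $|\{|P|\le t\}|\le C(t/\|P\|_\infty)^{1/q}$ (Brudnyi & Ganzburg, 1973). Here

$$\|P_\xi(\cdot,b)\|_\infty\ge c\,|\xi|\min_{j\le q}|\tanh^{(j)}(b)|.$$

The real zeros of each $\tanh^{(j)}$ are simple. Indeed, $\tanh^{(j)}=Q_j(\tanh)$, where $Q_0(t)=t$ and $Q_{j+1}=(1-t^2)Q_j'$. By Rolle's theorem, the polynomial $Q_j$ of degree $j+1$ has $j+1$ distinct roots in $[-1,1]$.

Since $q\ge2$, the power $-1/q$ of the minimum above is locally integrable in $b$. Therefore

$$Z(T)\le C\,\mathbb E\min\{1,\varepsilon/|\xi|\}^{m/q}\le C_t\,\varepsilon^t\qquad\text{for }0<t<\min\{N_q,m/q\}.$$

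This proves the lower bound. Taking $q=\lceil m^{1/(d+1)}\rceil$ in both bounds gives the stated order.

**Part (iii).** Let $Z_B=\int_{\mathbb R^M}e^{-L_\delta/T}$ and $Z_B^0=\int_{[-B,B]^M}e^{-L/T}$. With $h=T^{1/20}$,

$$Z_B^0\le Z_B\le Z_{B+h}^0+O(e^{-c/\sqrt T}).$$

On a compact interval of admissible $B$, the function $\log Z_B^0$ is increasing in $B$ and lies in $[-C\ell,C]$. Its increments therefore satisfy $\int\log(Z_{B+h}^0/Z_B^0)\,dB\le Ch\ell$. This bound is summable along $T=2^{-j}$. For almost every $B$, it follows that $Z_B-Z_B^0=o(Z_B)$ along that sequence.

The difference $Z_B-Z_B^0$ is increasing in $T$, so (4) extends the conclusion to all $T\to0$. Thus $\pi_T(R>0)\to0$. Since $\delta R\le V$ and the moments of $V/T$ are bounded, $\int\delta R\,d\pi_T=o(T)$.

Finally, $\sqrt R$ is Lipschitz on $O$, so Theorem 1 gives $\mathbb E\min\{\delta R(\theta_\tau)/T,\,3\ell^2\}\to0$, uniformly over $\theta_0\in\Omega_0$. By (18), Markov's inequality and the comparison of $\mu_0$ with $\bar\mu$ in Section E, the regularizer contributes $o(T)$ in each part of Theorem 2. ∎
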